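\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\GGC}{\mathrm{GGC}}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{A branch-point obstruction to infinite divisibility and the maximality of Thorin's class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Salazar showed that a chi-square density with positive noncentrality, although infinitely divisible, is never hyperbolically completely monotone (HCM). This raises the question of whether the calculus of sums and products behind HCM densities and generalized gamma convolutions (GGCs) extends to a larger class of infinitely divisible laws. We prove that every class of infinitely divisible laws on \(\RR\) that is closed under translations, convolution and multiplication by independent lognormal variables lies in Thorin's class \(\Th\) of extended GGCs. No moment assumption is needed. Together with a closure theorem of Kloster, this shows that \(\Th\) is the largest such class, and that \(X\in\Th\) if and only if all the variables
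\[
(C+X_1L_1+\dots+X_nL_n)L_0
\]
are infinitely divisible. Here the \(X_j\) are copies of \(X\), the \(L_j\) are lognormal, \(C\) is Cauchy, and all are independent. The proof shows that zero-free characteristic functions force a saddle point to continue analytically to a whole half-plane, which is impossible outside \(\Th\). The same mechanism gives maximality theorems for GGC laws and for HCM densities inside Bondesson's class. We also prove that, for any fixed degrees of freedom, the noncentral \(F\) law is not infinitely divisible once the noncentrality is large enough.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A law on \(\RR\) belongs to Thorin's class \(\Th\) if its characteristic function is
\begin{equation}
\label{eq:thorin}
\varphi(u)=\exp\left(i\beta u-\frac{cu^2}{2}
+\int_{\RR\setminus\{0\}}\left[\log\frac{t}{t-iu}-\frac{iut}{1+t^2}\right]U(\mathrm dt)\right),
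\end{equation}
where \(\beta\in\RR\), \(c\ge0\), and \(U\) is a positive measure with \(\int\log(1+t^{-2})\,U(\mathrm dt)<\infty\). This is the weak closure of the finite linear combinations of independent gamma variables. Its members on \([0,\infty)\) are the generalized gamma convolutions (GGCs); see \cite{Thorin1977,Thorin1978,Bondesson1992}. A positive function \(f\) on \((0,\infty)\) is hyperbolically completely monotone (HCM) when each product \(f(uv)f(u/v)\), \(u>0\), is completely monotone in \(v+v^{-1}\). Gamma and lognormal densities are examples. Bondesson's class \(\BO\) consists of the laws on \([0,\infty)\) with Laplace transform \(e^{-\psi}\), where \(\psi\) is a complete Bernstein function \citep{Bondesson1981,SSV2012}. A law with an HCM density is a GGC, every GGC is in \(\BO\), and all laws in \(\BO\) or \(\Th\) are infinitely divisible.

The noncentral chi-square law shows how these classes differ. It lies in \(\BO\), and \cite{Baricz2026} asked when its density is HCM. \cite{Salazar2026} proved that this happens only in the central case. A positive answer would have given much more than infinite divisibility, since the HCM property passes to independent products and ratios. For example, the noncentral \(F\) law would have been infinitely divisible, as the central one is \citep{IsmailKelker1979}.

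Infinite divisibility by itself does not survive products \citep{RSS1990}, and much of the value of Thorin's theory comes from its closure theorems. \cite{Bondesson2015} proved that GGC is closed under independent products. Closure under powers is treated by \cite{Sjodin2026} and \cite{WangYin2026}, and \cite{Mergny2026} proves sum and product theorems for Dirichlet means. On the real line, \citet[Corollary~1.1]{Kloster2026} proved that, for independent \(X\) and \(Y\),
\begin{equation}
\label{eq:kloster}
X\in\Th,\quad Y>0\text{ with an HCM density}
\quad\Longrightarrow\quad XY\in\Th .
\end{equation}
All of these are sufficient conditions. They leave open the possibility that a wider class of infinitely divisible laws, perhaps one containing the noncentral chi-square law, supports the same calculus.

We prove the converse. A class of infinitely divisible laws that is closed under translations, sums and lognormal factors cannot contain a single law outside \(\Th\). Thus Thorin's class, which began as a tool for proving infinite divisibility, is determined by infinite divisibility itself. If the class contains the constants and a nonconstant nonnegative law of finite variance, the lognormal factors can be replaced by its own nonnegative members. The hypotheses then mention no special distribution.

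We know of no earlier maximality theorem of this kind. The closest result in form is due to \cite{KwasnickiSimon2022}: a random walk has weakly bell-shaped laws at all times exactly when its step law is in \(\Th\). We also use convolution powers to magnify a defect. However, bell shape is a much stronger hypothesis than infinite divisibility, and it already provides an analytic extension of the characteristic function. The characterizations of \citet[Theorem~6.1.1]{Bondesson1992} and \citet[Theorem~1.1]{Kloster2026} are of another type, since they prescribe an integral representation for a hyperbolic product.

The only consequence of infinite divisibility that our main proof uses is that the characteristic function has no real zero. For a lognormal multiple of a long sum, this function is an integral with a large parameter. If the integral never vanishes, its saddle point continues analytically to a half-plane, with no branch point. This step is the principle of \cite{YangLee1952} that zero-free partition functions have analytic free energies. The resulting inverse-function equation resembles the one for free convolution semigroups \citep{BercoviciVoiculescu1993}. We deform its parameters and show that, outside \(\Th\), the continuation would contradict Koebe's growth theorem.

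\section{Main results}

We identify a random variable with its law when writing \(X\in\Cl\), and the terms of a sum or product are always independent. The letter \(N\) denotes a standard normal variable. A lognormal variable is \(e^{m+\sigma N}\) with \(m\in\RR\) and \(\sigma>0\). Gamma variables have arbitrary shape and scale, and Cauchy variables have arbitrary location and scale. Put
\begin{equation}
\Pi=\{z\in\CC:\re z>0\},
\qquad
\Sigma_\alpha=\{x\in\CC:|\im x|<\alpha\}.
\end{equation}
We will recognize \(\Th\) through the following classical criterion \citep[Chapter~7]{Bondesson1992}.

\begin{proposition}[Pick criterion]
\label{prop:pick}
A law belongs to \(\Th\) if and only if its characteristic function \(\varphi\) extends from \((0,\infty)\) to a zero-free holomorphic function on \(\Pi\) with \(\re(\varphi'/\varphi)\le0\).
\end{proposition}

\begin{proof}
Formula \eqref{eq:thorin} extends to \(\Pi\) and gives
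\begin{equation}
\label{eq:nevanlinna}
\frac{\varphi'(u)}{\varphi(u)}
=i\beta-cu-\int\left[\frac1{u+it}+\frac{it}{1+t^2}\right]U(\mathrm dt),
\end{equation}
which has nonpositive real part. Conversely, Nevanlinna's theorem gives \eqref{eq:nevanlinna} with \(c\ge0\) and a positive measure \(U\) on \(\RR\) that integrates \((1+t^2)^{-1}\). Integrating the real part over \(0<u<1\) yields
\begin{equation}
c+\int\log(1+t^{-2})\,U(\mathrm dt)=-2\log|\varphi(1)|<\infty .
\end{equation}
In particular \(U(\{0\})=0\). Fubini's theorem now allows us to integrate \eqref{eq:nevanlinna} from \(0\), and this gives \eqref{eq:thorin}.
\end{proof}

The criterion fails whenever \(\varphi'/\varphi\) has a double pole on the imaginary axis, because the real part then takes both signs in \(\Pi\) near the pole. For the chi-square law with \(\mu\) degrees of freedom and noncentrality \(\lambda\),
\begin{equation}
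\frac{\varphi'(u)}{\varphi(u)}=\frac{i\mu}{1-2iu}+\frac{i\lambda}{(1-2iu)^2}.
\end{equation}
So this law is outside \(\Th\), and is not a GGC, for every \(\lambda>0\).

\begin{theorem}[Maximality of Thorin's class]
\label{thm:main}
Let \(\Cl\) be a class of infinitely divisible laws on \(\RR\). Suppose that \(\Cl\) is closed under all real translations, under convolution, and under multiplication by lognormal variables. Then
\begin{equation}
\Cl\subset\Th .
\end{equation}
The same holds with gamma variables in place of lognormal variables. In both cases, \(\Th\) is the largest class with these properties.
\end{theorem}

The class is not assumed to be weakly closed, and no moments are required. The theorem rests on a test for a single law.

\begin{theorem}[Zero-free characterization]
\label{thm:test}
Let \(X\) be a real random variable. Consider all variables
\begin{equation}
\label{eq:test}
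T=(C+X_1L_1+\dots+X_nL_n)L_0,\qquad n\ge1,
\end{equation}
where the \(X_j\) are copies of \(X\), the \(L_j\) are lognormal, and \(C\) is Cauchy. The following are equivalent:
\begin{enumerate}
\item[(i)] \(X\in\Th\);
\item[(ii)] every such \(T\) is infinitely divisible;
\item[(iii)] the characteristic function of every such \(T\) has no real zero.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof-main}. Kloster's result \eqref{eq:kloster} is used only for (i)\(\Rightarrow\)(ii) and for the last sentence of Theorem~\ref{thm:main}.

\begin{corollary}[Classes closed under their own products]
\label{cor:intrinsic}
Let \(\Cl\) be a class of infinitely divisible laws that contains the real constants and some nonconstant nonnegative law of finite variance. Suppose that \(X+Y\in\Cl\) for all \(X,Y\in\Cl\), and that \(XY\in\Cl\) if in addition \(Y\ge0\). Then \(\Cl\subset\Th\). In particular, every nonnegative member of \(\Cl\) is a GGC, and no chi-square law with positive noncentrality belongs to \(\Cl\).
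\end{corollary}

\begin{proof}
Let \(Y\in\Cl\) be nonnegative with variance \(v\in(0,\infty)\), and let \(W_j\) be copies of \(Y-\EE Y\). For \(t>0\), the maximum of \(|W_j|/\sqrt k\) over \(j\le tk\) tends to \(0\) in probability. The expansion \(\log(1+w)=w-w^2/2+O(|w|^3)\), the central limit theorem and the law of large numbers give
\begin{equation}
\label{eq:lognormal-limit}
\prod_{j\le tk}\left(1+\frac{W_j}{\sqrt k}\right)
\xrightarrow{\ d\ }\exp\left(\sqrt{tv}\,N-\frac{tv}2\right)
\qquad(k\to\infty).
\end{equation}
For large \(k\), each factor is distributed as an affine function of \(Y\) with positive coefficients, so it is a nonnegative member of \(\Cl\). Positive constants are also admissible factors. Hence the weak closure \(\overline\Cl\) is closed under multiplication by lognormal variables. It is also closed under translations and convolution, and it consists of infinitely divisible laws. Apply Theorem~\ref{thm:main} to \(\overline\Cl\).
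\end{proof}

If factors of both signs are allowed, the noncentral chi-square law itself becomes the obstruction.

\begin{corollary}[Unrestricted products]
\label{cor:ring}
Let \(\Cl\) be a class of infinitely divisible laws that contains the real constants and is closed under all sums and products. Then every member of \(\Cl\) with finite variance is constant.
\end{corollary}

\begin{proof}
Otherwise \eqref{eq:lognormal-limit}, which does not require \(Y\ge0\), again gives \(\overline\Cl\subset\Th\). By the central limit theorem \(\overline\Cl\) contains the normal laws. Hence it contains \((N+1)N'\), where \(N'\) is a copy of \(N\). The characteristic function of this product is
\begin{equation}
\varphi(u)=\EE e^{-u^2(N+1)^2/2}=(1+u^2)^{-1/2}\exp\left(-\frac{u^2}{2(1+u^2)}\right).
\end{equation}
Here \(\varphi'/\varphi\) has a double pole at \(u=i\), which contradicts Proposition~\ref{prop:pick}.
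\end{proof}

Translations to the left are not available on the half-line. There we obtain maximality inside \(\BO\), both for laws and for densities. Densities that agree almost everywhere are identified.

\begin{theorem}[Maximality of GGC and HCM in Bondesson's class]
\label{thm:half-line}
\leavevmode
\begin{enumerate}
\item[(a)] \(\GGC\) is the largest subclass of \(\BO\) that is closed under convolution and multiplication by lognormal variables. It is also the largest subclass of \(\BO\) that is closed under sums and products and contains the nonnegative constants and a nonconstant law of finite variance.
\item[(b)] Let \(\mathcal D\) be a class of densities of laws in \(\BO\) that contains the lognormal densities. Suppose that \(\mathcal D\) is closed under products of independent variables, and that \(f_1f_2/\int f_1f_2\in\mathcal D\) whenever \(f_1,f_2\in\mathcal D\) and \(0<\int f_1f_2<\infty\). Then every member of \(\mathcal D\) is HCM. The HCM densities form the largest such class.
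\end{enumerate}
\end{theorem}

For the noncentral chi-square law, one HCM factor can already destroy infinite divisibility.

\begin{theorem}[Noncentral \(F\) laws]
\label{thm:F}
For all \(\mu,\nu>0\) there is \(\lambda_0<\infty\) such that the \(F\) law with degrees of freedom \((\mu,\nu)\) and noncentrality \(\lambda>\lambda_0\) is not infinitely divisible.
\end{theorem}

\section{Lognormal smoothing and the large-\texorpdfstring{\(n\)}{n} test}
\label{sec:test}

We use Koebe's growth theorem \citep[Chapter~2]{Duren1983} in the following form. Let \(V\ne\CC\) be a simply connected domain and let \(K\subset V\) be compact. There is a constant \(c_K\) such that every univalent function \(\omega\) on \(V\) satisfies
\begin{equation}
\label{eq:koebe}
c_K^{-1}|\omega'(z_0)|\le\left|\frac{\omega(z)-\omega(z_0)}{z-z_0}\right|\le c_K|\omega'(z_0)|
\qquad(z,z_0\in K,\ z\ne z_0).
\end{equation}

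\begin{lemma}[Convergence of univalent functions]
\label{lem:univalent}
If univalent functions \(\omega_j\) on \(V\) converge pointwise to finite limits on a segment in \(V\), then they converge locally uniformly on \(V\).
\end{lemma}

\begin{proof}
The left inequality in \eqref{eq:koebe}, at two points \(z_0,z\) of the segment, bounds \(\omega_j'(z_0)\). The right inequality then makes the sequence locally bounded, and Vitali's theorem applies.
\end{proof}

In this section and the next, fix a real variable \(X\) and \(\sigma>0\). Let \(\varphi\) be the characteristic function of \(Xe^{\sigma N}\), and put \(\Phi(x)=\varphi(e^x)\) for real \(x\).

\begin{lemma}[Lognormal smoothing]
\label{lem:smoothing}
The function \(\Phi\) extends to an entire function. There is an integer \(R\ge1\) such that \(|\Phi-1|\le1/2\) on the half-strip \(\re x\le2-R\), \(|\im x|\le1\). On this half-strip the principal logarithm \(h=\log\Phi\) satisfies \(|h|\le1\), and the numbers
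\begin{equation}
H_j=\sup\{|h'(x)|:|\re x+j|\le2,\ |\im x|\le1\},\qquad j=R,R+1,\dots,
\end{equation}
have a finite sum.
\end{lemma}

\begin{proof}
Let \(\rho\) be the density of \(\sigma N\), and let \(\varphi_X\) be the characteristic function of \(X\). Then
\begin{equation}
\Phi(x)-1=\int_\RR\bigl(\varphi_X(e^y)-1\bigr)\rho(x-y)\dd y .
\end{equation}
The right side is entire. By dominated convergence it tends to \(0\) as \(\re x\to-\infty\), uniformly for \(|\im x|\le1\). This gives \(R\) and the bound on \(h\).

Put \(\Theta_\pm(x)=\int e^{\pm ie^y}\rho(x-y)\dd y\). Since \(\int\rho'(x-y)\dd y=0\), we have
\begin{equation}
|\Theta_\pm'(x)|\le\int e^y|\rho'(x-y)|\dd y.
\end{equation}
Writing \(e^{\pm ie^y}=\mp ie^{-y}\partial_ye^{\pm ie^y}\) and integrating by parts, we also have
\begin{equation}
|\Theta_\pm'(x)|\le\int e^{-y}\bigl(|\rho'(x-y)|+|\rho''(x-y)|\bigr)\dd y.
\end{equation}
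Hence \(|\Theta_\pm'(x)|\le Ae^{-|\re x|}\) for \(|\im x|\le1\), with \(A\) depending only on \(\sigma\). Conditioning on \(X\) gives
\begin{equation}
\Phi(x)=\PP(X=0)+\EE\bigl[\Theta_{\operatorname{sgn}X}(x+\log|X|);\,X\ne0\bigr].
\end{equation}
Therefore \(H_j\le2Ae^2\,\EE[e^{-|j-\log|X||};X\ne0]\). The sum \(\sum_je^{-|j-t|}\) is bounded uniformly in \(t\in\RR\), so \(\sum_j H_j<\infty\).
\end{proof}

For a parameter \(p=(\varepsilon,\delta)\in\RR\times(0,\infty)\) and \(z\in\Pi\), define
\begin{equation}
\label{eq:Z}
Z_n(z;p)=\int_\RR\Phi(x)^ne^{nq(x)}\dd x,
\qquad
q(x)=\varepsilon x-\frac{\delta x^2}2-ze^x .
\end{equation}
The integral is holomorphic in \(z\). Its saddle-point equation is \(\Lambda_p(x)=z\), where
\begin{equation}
\label{eq:Lambda}
\Lambda_p(x)=e^{-x}\left(\frac{\Phi'(x)}{\Phi(x)}+\varepsilon-\delta x\right)
\end{equation}
is meromorphic on \(\CC\). Differentiation under the integral gives
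\begin{equation}
\label{eq:shift}
-\frac{\partial_zZ_n(z;\varepsilon,\delta)}{n}=Z_n\!\left(z;\varepsilon+\frac1n,\delta\right).
\end{equation}

For real \(z>0\), the function \(q\) is strictly concave on \(\RR\). Let \(\xi=\xi(z,p)\) be its maximizer and put \(\kappa=-q''(\xi)\). Thus
\begin{equation}
\label{eq:xi}
ze^\xi=\varepsilon-\delta\xi,
\qquad
\kappa=\delta+ze^\xi=\delta+\varepsilon-\delta\xi .
\end{equation}
As \(z\) increases to infinity, \(\xi\) decreases to \(-\infty\) and \(\kappa\) increases to \(+\infty\), locally uniformly in \(p\).

\begin{definition}[Regular pairs]
A pair \((z,p)\) with \(z>0\) is regular if \(\xi\le-R\) and \(|h'|\le\kappa/4\) on the disk \(B=\{x:|x-\xi|\le1/2\}\).
\end{definition}

\begin{lemma}[Local saddle point]
\label{lem:saddle}
For a regular pair, the equation \(\Lambda_p(x)=z\) has exactly one solution \(\zeta=\zeta(z,p)\) in \(B\). It depends continuously on the regular pair, and \(|\zeta-\xi|\le3/\kappa\). If
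\begin{equation}
\label{eq:good}
\xi\le-R,\qquad\kappa\ge640,
\end{equation}
then the pair is regular, \(n^{-1}\log|Z_n(z;p)|\) has a finite limit, and
\begin{equation}
\label{eq:ratio}
-\frac{\partial_zZ_n(z;p)}{nZ_n(z;p)}\longrightarrow e^{\zeta}
\qquad(n\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
If \(\xi\le-R\), Cauchy's estimates give \(|h'|\le2\) and \(|h''|\le8\) on \(B\). In particular \eqref{eq:good} implies regularity. Put \(S=q+h\), so that \(\Lambda_p(x)=z\) means \(S'(x)=0\). For \(|w|\le1/2\),
\begin{equation}
\label{eq:rouche}
|q'(\xi+w)+\kappa w|=ze^\xi|e^w-1-w|\le\frac{\kappa|w|}3 .
\end{equation}
For a regular pair and \(|w|=1/2\), it follows that \(|S'(\xi+w)+\kappa w|\le5\kappa/12<|\kappa w|\). Rouch\'e's theorem gives a unique zero \(\zeta\), which is simple and interior, and therefore continuous in \((z,p)\). At this zero, \eqref{eq:rouche} gives \(\frac23\kappa|\zeta-\xi|\le|h'(\zeta)|\le2\).

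Now assume \eqref{eq:good}. On \(B\) we have \(|S'|\le\kappa\). Since \(\re e^w\ge1/2\) for \(|w|\le1/2\), we also have \(\re S''\le-\kappa/2+8\le-\kappa/4\) there. In \eqref{eq:Z}, replace the interval \(\re\zeta+[-\frac14,\frac14]\) by the segment \(\zeta+[-\frac14,\frac14]\) and two vertical sides. This deformation takes place inside \(B\). On the horizontal segment,
\begin{equation}
\label{eq:descent}
\re S(\zeta+t)\le\re S(\zeta)-\frac{\kappa t^2}8 .
\end{equation}
The vertical sides have length at most \(3/\kappa\), so on them \(\re S\le\re S(\zeta)-\kappa/128+3\). On the two remaining real half-lines, \(|\Phi|\le1\) and \(q\) is largest at the endpoints, where \(|h|\le1\). Hence
\begin{equation}
q\le\re S(\zeta)-\frac{\kappa}{128}+4\le\re S(\zeta)-1
\end{equation}
on these half-lines. Everything outside the horizontal segment therefore contributes \(O(e^{n\re S(\zeta)-n})\). Rescaling \(t\) by \(\sqrt n\), and using \eqref{eq:descent} for domination, we obtain
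\begin{equation}
\sqrt n\,e^{-nS(\zeta)}Z_n(z;p)\longrightarrow\int_\RR e^{S''(\zeta)t^2/2}\dd t\ne0 .
\end{equation}
The same argument with an additional factor \(e^x\) in the integrand multiplies this limit by \(e^\zeta\). This proves \eqref{eq:ratio}.
\end{proof}

The absence of zeros makes the local saddle point global.

\begin{proposition}[Global saddle branch]
\label{prop:branch}
Assume that
\begin{equation}
\label{eq:zero-free}
Z_n(z;p)\ne0\qquad\text{for all }n\ge1,\ z\in\Pi,\ p\in\RR\times(0,\infty).
\end{equation}
Then for each \(p\) there is a univalent function \(\omega_p\) on \(\Pi\), omitting the zeros of \(\Phi\), such that
\begin{equation}
\label{eq:inverse}
\Lambda_p(\omega_p(z))=z\qquad(z\in\Pi),
\end{equation}
and \(\omega_p(z)=\zeta(z,p)\) whenever \eqref{eq:good} holds. The map \((p,z)\mapsto\omega_p(z)\) is continuous. Each point of \(\Sigma_{\pi/2}\) lies in \(\omega_{(\varepsilon,1)}(\Pi)\) for all sufficiently large \(\varepsilon\).
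\end{proposition}

\begin{proof}
Fix \(p\). By \eqref{eq:zero-free}, the functions \(n^{-1}\log|Z_n|\) are harmonic on \(\Pi\). They are uniformly bounded above, because
\begin{equation}
|Z_n(z;p)|\le\sqrt{2\pi/\delta}\;e^{n\varepsilon^2/(2\delta)} .
\end{equation}
They converge on the real ray where \eqref{eq:good} holds. By Harnack's inequality they are locally bounded, and so are their gradients. Thus the holomorphic functions \(u_n=-\partial_zZ_n/(nZ_n)\) are locally bounded on \(\Pi\). By \eqref{eq:ratio} and Vitali's theorem, they converge locally uniformly to a function \(u\) that equals \(e^\zeta\) on the ray.

Each \(u_n\) is zero-free, by \eqref{eq:shift} and \eqref{eq:zero-free}. Hurwitz's theorem shows that \(u\) is zero-free. Let \(\omega_p\) be the logarithm of \(u\) that equals \(\zeta\) on the ray. Then \eqref{eq:inverse} holds on the ray, and hence on \(\Pi\) by the identity theorem for meromorphic functions. Consequently \(\omega_p\) is injective and omits the poles of \(\Lambda_p\), which are the zeros of \(\Phi\).

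If \(p_j\to p\), then \eqref{eq:good} holds for all these parameters on a common ray, and \(\omega_{p_j}\to\omega_p\) there. Lemma~\ref{lem:univalent} gives the joint continuity.

Finally, fix a real \(z>e^R\) and consider the pair \((\varepsilon z,(\varepsilon,1))\) as \(\varepsilon\to+\infty\). Equation \eqref{eq:xi} becomes \(ze^\xi=1-\xi/\varepsilon\). Thus \(\xi\to-\log z<-R\) and \(\kappa\to\infty\). By Lemmas~\ref{lem:saddle} and~\ref{lem:univalent},
\begin{equation}
\label{eq:log-limit}
\omega_{(\varepsilon,1)}(\varepsilon z)\longrightarrow-\log z
\end{equation}
locally uniformly on \(\Pi\). The limit maps \(\Pi\) onto \(\Sigma_{\pi/2}\), so the last assertion follows from Hurwitz's theorem.
\end{proof}

\section{The branch-point obstruction}

A point cannot leave the range of a global inverse branch while its image stays in the domain. We state this in a form that will also serve on the half-line.

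\begin{lemma}[Persistence of a preimage]
\label{lem:persistence}
Let \(V\) be a domain, \(P\) a connected metric space, and \(x_*\in\CC\). For \(p\in P\), let \(\Lambda_p\) be meromorphic on \(\CC\) and let \(\omega_p\) be holomorphic on \(V\), with \(\Lambda_p\circ\omega_p=\mathrm{id}\). Suppose that \(\omega_p(z)\) is jointly continuous, that \(\Lambda_p(x)\) is finite and jointly continuous for \(x\) in a fixed neighborhood of \(x_*\), and that \(\Lambda_p(x_*)\in V\) for all \(p\). If \(x_*\in\omega_p(V)\) for one \(p\), then
\begin{equation}
\label{eq:persistence}
\omega_p(\Lambda_p(x_*))=x_*\qquad\text{for all }p\in P.
\end{equation}
\end{lemma}

\begin{proof}
Let \(E\) be the set of parameters for which the equality holds. It is closed by continuity. It is nonempty, since \(\omega_p(z)=x_*\) forces \(z=\Lambda_p(x_*)\). If \(p_0\in E\), the chain rule gives \(\Lambda_{p_0}'(x_*)\ne0\). By Cauchy's formula \(\Lambda_p'(x)\) is jointly continuous. Hence there is a disk about \(x_*\) on which \(\Lambda_p\) is injective for all \(p\) near \(p_0\). For \(p\) close enough to \(p_0\), the points \(x_*\) and \(\omega_p(\Lambda_p(x_*))\) lie in this disk and have the same image, so they coincide. Thus \(E\) is open, and \(E=P\).
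\end{proof}

On the other hand, the branch escapes to infinity along suitable parameters tending to zero. Here the summability of the \(H_j\) takes the place of a moment assumption.

\begin{lemma}[Escape of the branch]
\label{lem:escape}
Under \eqref{eq:zero-free}, there are parameters \(p_k\to(0,0)\) such that \(\re\omega_{p_k}(1)\to-\infty\).
\end{lemma}

\begin{proof}
Fix \(\eta>0\). We claim that there are arbitrarily large integers \(m\ge R\) with
\begin{equation}
\label{eq:selection}
H_j\le\frac{\eta}{4m}(1+j-m)\qquad\text{for all }j\ge m .
\end{equation}
Suppose this fails for every \(m\in\{K+1,\dots,2K\}\), where \(K\ge R\). For each such \(m\) there is \(j\ge m\) with \(1\le1+j-m<8KH_j/\eta\). A given \(j\) serves at most \(8KH_j/\eta\) values of \(m\). Hence
\begin{equation}
K\le\frac{8K}\eta\sum_{j>K}H_j,
\end{equation}
which is false for large \(K\) by Lemma~\ref{lem:smoothing}. This proves the claim.

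Take such an \(m\), and put \(p=(-\eta,\eta/m)\). For any \(z>0\), equation \eqref{eq:xi} gives \(\xi<-m\). With \(j=\lfloor-\xi\rfloor\ge m\),
\begin{equation}
\kappa=\frac\eta m(1-m-\xi)\ge\frac\eta m(1+j-m)\ge4H_j .
\end{equation}
The disk \(B\) lies in the rectangle defining \(H_j\). So \((z,p)\) is regular for every \(z>0\).

The continuous functions \(\zeta(\cdot,p)\) and \(\omega_p\) both solve \(\Lambda_p(x)=z\) on \((0,\infty)\), and they agree for large \(z\). The set where they agree is closed. It is also open, because \(\Lambda_p\) is locally injective at each point \(\omega_p(z)\). Hence they agree everywhere on \((0,\infty)\), and \(\re\omega_p(1)\le-m+1/2\). Now let \(\eta\to0\), choosing \(m\ge1/\eta\).
\end{proof}

\begin{proposition}[Branch-point obstruction]
\label{prop:obstruction}
If \eqref{eq:zero-free} holds, then \(Xe^{\sigma N}\in\Th\).
\end{proposition}

\begin{proof}
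By Proposition~\ref{prop:branch}, each point of \(\Sigma_{\pi/2}\) is in the range of some \(\omega_p\). Thus \(\Phi\) has no zero in \(\Sigma_{\pi/2}\), and \(\varphi(u)=\Phi(\log u)\) is holomorphic and zero-free on \(\Pi\). Put
\begin{equation}
g(x)=e^{-x}\frac{\Phi'(x)}{\Phi(x)}=\frac{\varphi'(e^x)}{\varphi(e^x)},
\qquad x\in\Sigma_{\pi/2}.
\end{equation}
By Proposition~\ref{prop:pick}, it suffices to prove that \(\re g\le0\).

Suppose that \(\re g(x_*)>0\) for some \(x_*\in\Sigma_{\pi/2}\). Then \(g\) is not constant, since otherwise \(\varphi(u)=e^{gu}\) would be unbounded on \((0,\infty)\). After moving \(x_*\) slightly, we may assume that \(g'(x_*)\ne0\). The point
\begin{equation}
z_p=\Lambda_p(x_*)=g(x_*)+e^{-x_*}(\varepsilon-\delta x_*)
\end{equation}
is an affine function of \(p\). Hence the set
\begin{equation}
P=\{p\in\RR\times(0,\infty):z_p\in\Pi\}
\end{equation}
is convex, and it contains all parameters close to \((0,0)\). For \(p=(\varepsilon,1)\) with \(\varepsilon\) large, we have \(x_*\in\omega_p(\Pi)\), and then \(p\in P\) by \eqref{eq:inverse}. Lemma~\ref{lem:persistence} gives \(\omega_p(z_p)=x_*\) for every \(p\in P\).

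As \(p\to(0,0)\), we therefore have
\begin{equation}
z_p\to g(x_*)\in\Pi,
\qquad
\omega_p(z_p)=x_*,
\qquad
\omega_p'(z_p)=\frac1{\Lambda_p'(x_*)}\to\frac1{g'(x_*)} .
\end{equation}
By \eqref{eq:koebe}, \(\omega_p(1)\) stays bounded as \(p\to(0,0)\). This contradicts Lemma~\ref{lem:escape}.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:test}}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Cauchy laws are in \(\Th\) by Proposition~\ref{prop:pick}, and lognormal densities are HCM. So (i) and \eqref{eq:kloster} give \(T\in\Th\), which implies (ii). An infinitely divisible characteristic function has no real zero, so (ii) implies (iii).

Assume (iii), and fix \(\sigma>0\). Given \(n\), \(z\in\Pi\) and \(p=(\varepsilon,\delta)\), take \(L_1,\dots,L_n\) distributed as \(e^{\sigma N}\). Take \(\log L_0\) normal with mean \(\varepsilon/\delta\) and variance \(1/(n\delta)\). Take \(C\) with location \(-n\im z\) and scale \(n\re z\), so that \(\EE e^{iuC}=e^{-nzu}\) for \(u>0\). Conditioning on \(L_0=e^x\) in \eqref{eq:test} gives
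\begin{equation}
\EE e^{iT}=\sqrt{\frac{n\delta}{2\pi}}\;e^{-n\varepsilon^2/(2\delta)}Z_n(z;p).
\end{equation}
Thus \eqref{eq:zero-free} holds, and \(Xe^{\sigma N}\in\Th\) by Proposition~\ref{prop:obstruction}. Since \(\Th\) is weakly closed, letting \(\sigma\downarrow0\) gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Infinite divisibility and the three closure properties pass to the weak closure. We may therefore assume that \(\Cl\) is nonempty and weakly closed.

The gamma case reduces to the lognormal case. Indeed, if \(G_k\) is gamma with shape \(k\) and mean \(1\), Stirling's formula gives
\begin{equation}
\EE G_k^{iu}=\frac{\Gamma(k+iu)}{\Gamma(k)k^{iu}}=1-\frac{u^2+iu}{2k}+O(k^{-2}).
\end{equation}
So the product of \(\lfloor tk\rfloor\) copies of \(G_k\) converges in law to \(e^{\sqrt tN-t/2}\). Rescaling one factor produces every lognormal law.

Assume then that \(\Cl\) is closed under lognormal factors. Letting the factor degenerate shows that \(\Cl\) is closed under multiplication by nonnegative constants. In particular it contains \(0\), and hence all real constants.

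We next show that \(\Cl\) contains the Cauchy laws. Let \((B_t)\) be a standard Brownian motion and \(\Delta>0\). With the independent lognormal variables \(L_j=\exp(2B_{j\Delta}-2B_{(j-1)\Delta}-2\Delta)\), we have, for either choice of sign,
\begin{equation}
\pm\Delta\sum_{j=1}^ke^{2B_{j\Delta}-2j\Delta}
=L_1\bigl(\pm\Delta+L_2(\pm\Delta+\dots+L_k(\pm\Delta))\bigr)\in\Cl .
\end{equation}
Let \(\Delta=t/k\), \(k\to\infty\), and then \(t\to\infty\). We find that \(\pm A\in\Cl\), where
\begin{equation}
A=\int_0^\infty e^{2B_t-2t}\dd t .
\end{equation}
By the identity of \cite{Dufresne1990}, \(1/(2A)\) is a standard exponential variable. Hence the difference \(W\in\Cl\) of two copies of \(A\) is symmetric, with \(\PP(|W|>x)\sim1/x\) as \(x\to\infty\). By the stable limit theorem, averages of copies of \(W\) converge in law to a Cauchy variable. Scaling and translation give all Cauchy laws.

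For \(X\in\Cl\), every variable \eqref{eq:test} now belongs to \(\Cl\) and is infinitely divisible. Theorem~\ref{thm:test} gives \(X\in\Th\). Finally, \(\Th\) itself has the stated closure properties by \eqref{eq:thorin} and \eqref{eq:kloster}.
\end{proof}

\begin{remark}[Why noncentrality is essential]
Translations cannot be omitted from Theorem~\ref{thm:main}. Consider the symmetric laws whose characteristic functions are positive and log-convex on \((0,\infty)\) and vanish at infinity. They are infinitely divisible, by P\'olya's criterion applied to \(\varphi^{1/n}\). They are closed under convolution and under multiplication by any strictly positive variable, since products and mixtures preserve log-convexity. But they include the law with \(\varphi(u)=\exp(-\min\{|u|,|u|^{1/2}\})\), which is not analytic at \(u=1\) and so is not in \(\Th\).
\end{remark}

\section{Proof of Theorem~\ref{thm:half-line}}

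Let \(V=\CC\setminus(-\infty,0]\). We use three standard facts from \citet[Chapters~6--9]{SSV2012}. First, a nonnegative function on \((0,\infty)\) is a complete Bernstein function exactly when it extends holomorphically to \(V\) with nonnegative imaginary part in the upper half-plane. Second, a finite pointwise limit of such functions on \((0,\infty)\) is again one, and the extensions converge locally uniformly on \(V\). In particular \(\BO\) is weakly closed. Third, a law with Laplace transform \(e^{-\psi}\) is a GGC exactly when \(s\psi'(s)\) is a complete Bernstein function.

GGC laws and HCM densities have the closure properties in the theorem, by \cite{Bondesson2015} and \citet[Section~5.1]{Bondesson1992}. It remains to prove the inclusions.

\begin{proof}[Proof of (a)]
The second assertion reduces to the first by taking the weak closure and using \eqref{eq:lognormal-limit}. So let \(\Cl\subset\BO\) be closed under convolution and lognormal factors. Fix \(X\in\Cl\) and \(\sigma>0\). Let \(e^{-\psi}\) be the Laplace transform of \(Xe^{\sigma N}\), and now put \(\Phi(x)=e^{-\psi(e^x)}\). As a Gaussian convolution of a bounded function, \(\Phi\) is entire. It has no zero in \(\Sigma_\pi\), because \(\psi\) is holomorphic on \(V\). Write \(\ell=\Phi'/\Phi\).

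Let \(S_n\) be a sum of \(n\) copies of \(Xe^{\sigma N}\). For \(\tau>0\), the variable \(Y_n=S_ne^{\sqrt{\tau/n}\,N}\) is in \(\BO\). For real \(y\),
\begin{equation}
\EE\exp(-e^yY_n)=\sqrt{\frac n{2\pi\tau}}\int_\RR\Phi(x)^ne^{-n(x-y)^2/(2\tau)}\dd x .
\end{equation}
By Laplace's principle,
\begin{equation}
-\frac1n\log\EE\exp(-e^yY_n)\longrightarrow
F_\tau(y)=\min_{x\in\RR}\left\{\psi(e^x)+\frac{(x-y)^2}{2\tau}\right\}.
\end{equation}
Put \(F_0(y)=\psi(e^y)\). Every minimizer satisfies \((x-y)^2\le2\tau\psi(e^y)\), so \(F_\tau(y)\) is continuous in \(\tau\ge0\). Each \(F_\tau(\log s)\) is a complete Bernstein function of \(s\). Hence \(F_\tau\) extends to \(\Sigma_\pi\), and it depends continuously on \(\tau\) for locally uniform convergence.

Since \(F_\tau\) is differentiable, every minimizer satisfies \(F_\tau'(y)=(y-x)/\tau=-\ell(x)\). Therefore the functions
\begin{equation}
\omega_\tau(y)=y-\tau F_\tau'(y),
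\qquad
\Lambda_\tau(x)=x-\tau\ell(x)
\end{equation}
satisfy \(\Lambda_\tau\circ\omega_\tau=\mathrm{id}\) on \(\RR\), and hence on \(\Sigma_\pi\).

Suppose that \(0<\im x_*<\pi\) and \(\im\ell(x_*)>0\). Put \(\tau_*=\im x_*/\im\ell(x_*)\). Then \(\Lambda_\tau(x_*)\in\Sigma_\pi\) for \(0\le\tau\le\tau_*\), and \(\Lambda_{\tau_*}(x_*)\) is real. Since \(\omega_0=\mathrm{id}\), Lemma~\ref{lem:persistence} gives \(x_*=\omega_{\tau_*}(\Lambda_{\tau_*}(x_*))\in\RR\), a contradiction. Thus \(s\psi'(s)=-\ell(\log s)\) has nonnegative imaginary part in the upper half-plane. So \(Xe^{\sigma N}\) is a GGC, and letting \(\sigma\downarrow0\) shows that \(X\) is a GGC.
\end{proof}

\begin{proof}[Proof of (b)]
Let \(X\) have a density in \(\mathcal D\), and let \(f\in\mathcal D\) be the density of \(Xe^{\sigma N}\). This time put \(\Phi(x)=e^xf(e^x)\). This is the density of \(\log X+\sigma N\), so it is entire, and it is positive and bounded on \(\RR\). Write \(\ell=\Phi'/\Phi\), and define \(Z_n\) and \(\Lambda_p\) by \eqref{eq:Z} and \eqref{eq:Lambda}.

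The quotient \(Z_n(z;p)/Z_n(0;p)\) is the Laplace transform of the density proportional to
\begin{equation}
f(t)^n\,t^{n+n\varepsilon-1}e^{-n\delta(\log t)^2/2},\qquad t>0 .
\end{equation}
This density arises by multiplying a lognormal density \(n\) times by \(f\). Each product is integrable, because \(tf(t)\) is bounded. Hence it lies in \(\mathcal D\), and
\begin{equation}
F_{n,p}(z)=-\frac1n\log\frac{Z_n(z;p)}{Z_n(0;p)}
\end{equation}
is a complete Bernstein function. In particular every \(Z_n(\cdot;p)\) has a zero-free extension to \(V\). By \eqref{eq:shift}, \(F_{n,p}'\) is zero-free on \(V\) as well.

For \(z>0\), Laplace's principle gives \(F_{n,p}(z)\to F_p(z)=M_p(0)-M_p(z)\), where
\begin{equation}
M_p(z)=\max_{x\in\RR}\left\{\log\Phi(x)+\varepsilon x-\frac{\delta x^2}2-ze^x\right\}.
\end{equation}
Thus \(F_p\) is a complete Bernstein function that depends continuously on \(p\). Every maximizer satisfies \(e^x=F_p'(z)\) and \(\Lambda_p(x)=z\). By Hurwitz's theorem \(F_p'\) is zero-free on \(V\). The logarithm \(\omega_p=\log F_p'\) that is real on \((0,\infty)\) is therefore jointly continuous, and \(\Lambda_p\circ\omega_p=\mathrm{id}\) on \(V\). In particular \(\omega_p\) is univalent and omits the zeros of \(\Phi\).

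For \(z>0\) and \(\varepsilon>0\), the point \(\omega_{(\varepsilon,1)}(\varepsilon z)\) maximizes
\begin{equation}
x-ze^x+\varepsilon^{-1}\bigl(\log\Phi(x)-x^2/2\bigr).
\end{equation}
The last bracket is bounded above, so this point tends to \(-\log z\) as \(\varepsilon\to\infty\). By Lemma~\ref{lem:univalent}, \eqref{eq:log-limit} holds locally uniformly on \(V\). Hence each \(x_*\in\Sigma_\pi\) lies in \(\omega_{(\varepsilon,1)}(V)\) for large \(\varepsilon\), and \(\Phi\) has no zero in \(\Sigma_\pi\).

Suppose that \(0<\im x_*<\pi\) and \(\im\ell(x_*)>0\). Let \(P\) be the set of parameters for which \(\Lambda_p(x_*)\) lies in the convex set \(\{\im z<0\}\cup(0,\infty)\). Then \(P\) is convex and contains \((\varepsilon,1)\) for large \(\varepsilon\). For small \(t>0\), the equation \(\Lambda_p(x_*)=t\) has a real solution \((\varepsilon,\delta)\), with
\begin{equation}
\delta=\frac{\im\bigl(\ell(x_*)-te^{x_*}\bigr)}{\im x_*}>0 .
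\end{equation}
For this \(p\in P\), Lemma~\ref{lem:persistence} gives \(x_*=\omega_p(t)\in\RR\), a contradiction.

It follows that \(Q(t)=-tf'(t)/f(t)=1-\ell(\log t)\) is holomorphic on \(V\), real on \((0,\infty)\), and has nonnegative imaginary part in the upper half-plane. By Nevanlinna's theorem,
\begin{equation}
Q(t)=b_0+b_1t+\int_{[0,\infty)}\left(\frac1{1+r}-\frac1{t+r}\right)U(\mathrm dr)
\end{equation}
with \(b_1\ge0\) and a positive measure \(U\). With \(w=v+v^{-1}\),
\begin{equation}
\begin{split}
-\frac{\mathrm d}{\mathrm dw}\log\bigl(f(uv)f(u/v)\bigr)
&=\frac{Q(uv)-Q(u/v)}{v-v^{-1}}\\
&=b_1u+\int_{[0,\infty)}\frac{u\,U(\mathrm dr)}{u^2+r^2+urw}.
\end{split}
\end{equation}
The right side is completely monotone in \(w\), and hence so is \(f(uv)f(u/v)\). Thus \(f\) is HCM. A nondegenerate weak limit of laws with HCM densities has an HCM density \citep[Section~5.1]{Bondesson1992}. Letting \(\sigma\downarrow0\) finishes the proof.
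\end{proof}

\section{Proof of Theorem~\ref{thm:F}}

Put \(a=\mu/2\), \(c=\nu/2\) and \(r=\sqrt{\lambda/2}\). Up to scale, the noncentral \(F\) variable is \(X/G\), where \(G\) is gamma with shape \(c\) and rate \(1\), and
\begin{equation}
\EE e^{-sX}=(1+s)^{-a}\exp\left(-\frac{r^2s}{1+s}\right).
\end{equation}
For \(s\in\Pi\), the Laplace transform of \(X/G\) is therefore
\begin{equation}
\mathcal L(s)=\frac{e^{-r^2}}{\Gamma(c)}\int_0^\infty
\frac{t^{a+c-1}}{(t+s)^a}\exp\left(-\frac{t(t+s-r^2)}{t+s}\right)\dd t .
\end{equation}
Substitute \(s=r^2+rz\) and \(t=ry\), and write \(w=y+z\). Then
\begin{equation}
\label{eq:F-scaled}
\Gamma(c)e^{r^2}r^{a-c}\mathcal L(r^2+rz)
=\int_0^\infty\frac{y^{a+c-1}}{(1+w/r)^a}\exp\left(-\frac{yw}{1+w/r}\right)\dd y .
\end{equation}
Let \(|z|\le K\) and \(r\ge2K+1\). Then \(\re(1+w/r)\ge1/2\). For \(y\ge K+1\) we have \(\re w\ge1\), so
\begin{equation}
\re\frac w{1+w/r}=r-r^2\re\frac1{r+w}\ge r-\frac{r^2}{r+1}\ge\frac12 .
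\end{equation}
The integrand is thus bounded by a constant multiple of \(y^{a+c-1}e^{-y/2}\), uniformly in these \(z\) and \(r\). As \(r\to\infty\), the function \eqref{eq:F-scaled} converges, uniformly on compact subsets of \(\CC\), to
\begin{equation}
D(z)=\int_0^\infty y^{a+c-1}e^{-y^2-zy}\dd y .
\end{equation}

The function \(D\) is entire of order at most \(2\). If it had no zero, Hadamard's theorem would make it the exponential of a polynomial. This is incompatible with \(D(z)\sim\Gamma(a+c)z^{-a-c}\) as \(z\to+\infty\). So \(D(z_0)=0\) for some \(z_0\in\CC\). By Hurwitz's theorem, for every sufficiently large \(r\), the transform \(\mathcal L\) has a zero at a point
\begin{equation}
s=r^2+r\bigl(z_0+o(1)\bigr)\in\Pi .
\end{equation}
The Laplace transform of an infinitely divisible law on \([0,\infty)\) has no zero in \(\Pi\), by the L\'evy--Khintchine formula. Hence \(X/G\) is not infinitely divisible.
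\(\square\)

\section{Final remarks}

The gap between infinite divisibility and the GGC/HCM classes, examined for the noncentral chi-square law by \cite{Baricz2026} and \cite{Salazar2026}, can always be detected by infinite divisibility alone. By Theorem~\ref{thm:main}, starting from copies of any law outside \(\Th\), finitely many sums, translations and lognormal factors lead to a law that is not infinitely divisible. The proof gives no bound on the number of operations.

Some questions are not decided here. We do not know whether the finite-variance hypothesis in Corollary~\ref{cor:intrinsic} can be removed, or whether \(\BO\) in Theorem~\ref{thm:half-line} can be replaced by the class of all infinitely divisible laws on \([0,\infty)\). Theorem~\ref{thm:F} shows that the set of noncentralities for which a given \(F\) law is infinitely divisible is bounded, but it does not identify that set.

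\end{document}
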